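\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\err}{\mathbf{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Two Drones Suffice: Flatness and Approximate Full-Pose Tracking
for a Rigid Load with Its Center of Mass off the Hook Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two cables exert no moment about the line through their hooks. For this
reason, the theory of double drone transportation has concentrated on
bars, while flatness and pose tracking results for general rigid loads
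use at least three drones. This paper shows that two drones are enough,
for any inertia tensor, if the center of mass is off the hook line. The
system is then differentially flat at every hover with a non-vertical
hook line, with an explicit flat output. If the center of mass is on the
line, it is flat at no hover. In the first case, a dynamic feedback is
designed that tracks any uniformly regular reference exponentially, from
almost every plant and controller state with positive tensions and
thrusts, and keeps them positive. Moreover, every smooth pose trajectory
with bounded derivatives, including its rotation about the hook line, is
a uniform limit of such references. The least peak tension that holds a
non-equilibrium pose within accuracy $\varepsilon$ has exact order
$1/\varepsilon$. The model includes the attitude dynamics of the drones.
It assumes ideal cables attached at their centers of mass, known
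parameters, full state feedback and no input saturation.
\end{abstract}

\section{Introduction}

Cable suspension allows a team of drones to carry an object that is too
heavy or too long for one of them. The smallest team has two members, so
it is a basic question how much of the motion of a load two drones can
control.

This question has mainly been studied for bars. Zhang \emph{et al.}
\cite{zhang} design an energy-based regulator for a planar drone-bar
system. It positions the drones, limits their mutual distance and removes
the swing, under the assumption that the cables stay taut and the angles
stay below $\pi/2$ in magnitude. Pereira and Dimarogonas \cite{pereira}
analyze PID control of a spatial bar by linearization. Goodman and
Colombo \cite{goodman} give a geometric controller for a rod on elastic
cables. Gabellieri \emph{et al.} \cite{gabellieri} determine the
equilibria and stability of a beam carried without communication. In
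these works, the rotation about the line through the two hooks, called
the \emph{roll} below, is not among the controlled variables.

A crate, a stretcher or a panel does swing about this line, and three new
difficulties appear. 1) The cables supply only a five-dimensional family
of wrenches, so the load is underactuated even if both cable forces can
be chosen freely. 2) The products of inertia and the gyroscopic terms
couple the roll with the other rotations. 3) The cable forces are
themselves produced by underactuated vehicles, and the tensions must
remain positive.

The usual answer is to add a drone. Sreenath and Kumar \cite{sreenath}
prove that a rigid body carried by at least three drones is
differentially flat, that is, its motions are freely parametrized by an
output and its derivatives \cite{fliess}. The extension to flexible
cables \cite[Lemma 3]{kotaru} and the tracking controller of Lee
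\cite{lee} also use at least three. The conclusion of \cite{gabellieri}
states that two robots would not be able to control the full pose of a
generic rigid object, because of the roll. This is true in the
quasi-static regime studied there. The present paper shows that the
dynamics remove the obstruction in the senses listed below.

Let $d$ be the distance from the center of mass of the load to the hook
line. For the model of Assumption \ref{as:model} and an arbitrary inertia
tensor, the contributions are the following.
\begin{enumerate}
\item If $d>0$, the system is flat at every hover with a non-vertical
hook line. The flat output consists of a point fixed in the load, the
direction of the hook line, the internal force and two yaw angles, and
its singularities are found explicitly. If $d=0$, or if there is only one
drone and one cable, no hover is flat or exponentially stabilizable
(Theorem \ref{th:flat}).
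\item If $d>0$, every uniformly regular reference is tracked
exponentially from almost every plant and controller state with positive
tensions and thrusts. Tautness along the solution is proved. When the
cables lean outward initially and on the reference, one version of the
controller also keeps the drones farther apart than the hooks (Theorem
\ref{th:track}).
\item If $d>0$, such references approximate every smooth pose trajectory
with bounded derivatives uniformly on $[0,\infty)$. They can also meet
any finite list of poses and velocities exactly (Theorem \ref{th:pose}).
Holding a non-equilibrium pose within $\varepsilon$ requires, and can be
done with, tensions of order $1/\varepsilon$ (Theorem \ref{th:cost}).
\end{enumerate}

Several earlier ideas are used. The load point in the flat output is a
spatial version of Huygens' center of oscillation, a known flat output of
the planar VTOL aircraft \cite{martin} and of a pendulum carried by a
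manipulator \cite{lenoir}. General criteria for flat outputs that depend
only on the configuration are given by Rathinam and Murray
\cite{rathinam} for systems underactuated by one control, and by Welde
\emph{et al.} \cite{welde} for systems with symmetry. The load with free
cable forces belongs to the class of \cite{rathinam}, but we know of no
work showing that it meets their criterion, and the proof below is
direct. The controller uses Koditschek's attitude potential
\cite{koditschek} and an auxiliary saturated system in the manner of
Abdessameud and Tayebi \cite{abdessameud}. The approximation theorem
follows the ideas of oscillatory control \cite{martinez} and convex
integration \cite{gromov}. The additional task there is to obtain exact
motions that stay uniformly away from the singularities for all time.

Section \ref{sec:model} presents the model. Section \ref{sec:control}
constructs the flat output and the controller and analyzes the closed
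loop. Section \ref{sec:pose} treats arbitrary pose trajectories, and
Section \ref{sec:conclusion} concludes. The lemmas are proved in the
appendices.

\section{System Model Development}\label{sec:model}

Let $e_1,e_2,e_3$ be the standard basis, with $e_3$ pointing upward, and
write $\hat v v'=v\times v'$. The load has mass $m$, center of mass $x$,
attitude $R=[b_1\ b_2\ b_3]\in SO(3)$ and body angular velocity
$\Omega=(\Omega_1,\Omega_2,\Omega_3)$. Its inertia tensor $J=(J_{jk})$ is
symmetric positive definite. Choose the body frame so that the hooks are
at
\[
r_i=a_ie_1+de_3\quad(i=1,2),\qquad a=a_2-a_1>0,\quad d\ge0 .
\]
This is always possible, since $J$ need not be diagonal. The direction of
the hook line is $b=b_1$, and the load state is $X=(x,\dot x,R,\Omega)$.

Cable $i$ has length $l_i$, unit direction $q_i$ and tension $T_i$, and
it applies the force $F_i=T_iq_i$ to the load. Drone $i$ is at
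$x_i=p_i+l_iq_i$, where $p_i=x+Rr_i$. It has mass $m_i$, inertia
$\mathcal J_i$, attitude $R_i$ and body angular velocity $\omega_i$. Its
inputs are the thrust $f_i$ and the torque $M_i$. With $u_i=f_iR_ie_3$,
the equations of motion are
\begin{align}
m(\ddot x+ge_3)&=F_1+F_2,\label{eq:trans}\\
\dot R=R\hat\Omega,\qquad
J\dot\Omega+\Omega\times J\Omega&=r_1\times R^TF_1+r_2\times R^TF_2,
\label{eq:rot}\\
m_i(\ddot x_i+ge_3)&=u_i-F_i,\label{eq:drone}\\
\dot R_i=R_i\hat\omega_i,\qquad
\mathcal J_i\dot\omega_i+\omega_i\times\mathcal J_i\omega_i&=M_i .
\label{eq:att}
\end{align}
There are $32$ states and $8$ inputs. A \emph{motion} is a smooth
solution with $T_i>0$ and $f_i>0$, and a \emph{hover} is a constant
motion.

\begin{assumption}\label{as:model}
The cables are massless and inextensible. They are attached by ideal
spherical joints to the hooks and to the centers of mass of the drones.
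The parameters and the state are known, the inputs have no magnitude
limits, and contact between the parts is not modeled.
\end{assumption}

The tensions are determined by the state and the thrusts. Indeed,
\eqref{eq:trans}--\eqref{eq:rot} give
$\ddot p_i+ge_3=\alpha_i(X)+\sum_jB_{ij}F_j$, where $\alpha_i$ is smooth
and the blocks $B_{ij}=I/m+R\hat r_i^TJ^{-1}\hat r_jR^T$ form a positive
semidefinite matrix. Thus \eqref{eq:drone} reads
\begin{equation}\label{eq:u}
u_i=m_i\Big(\alpha_i+\sum_jB_{ij}T_jq_j+l_i\ddot q_i\Big)+T_iq_i .
\end{equation}
Since $q_i\cdot\ddot q_i=-|\dot q_i|^2$, its component along $q_i$ is
\begin{equation}\label{eq:T}
\frac{T_i}{m_i}+\sum_j(q_i^TB_{ij}q_j)T_j
=q_i\cdot\Big(\frac{u_i}{m_i}-\alpha_i\Big)+l_i|\dot q_i|^2 ,
\end{equation}
which is a positive definite linear system for $(T_1,T_2)$.

Put $n_i=b\cdot F_i$. The internal force is measured by a coordinate
$\lambda$ on a domain $\mathcal N$ of pairs $(n_1,n_2)$. Either of the
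following choices may be used:
\begin{align}
\text{free:}\quad&\mathcal N=\RR^2,&\lambda&=n_2-n_1,\label{eq:free}\\
\text{outward:}\quad&\mathcal N=\{n_1<0<n_2\},&\lambda&=\ln(-n_1n_2).
\label{eq:out}
\end{align}
In both cases $(n_1,n_2)\mapsto(n_1+n_2,\lambda)$ is a diffeomorphism
from $\mathcal N$ onto $\RR^2$. The free choice includes the vertical
cables used in \cite{zhang}. With the outward choice, the spacing
\begin{equation}\label{eq:s}
s=b\cdot(x_2-x_1)=a+l_2n_2/T_2-l_1n_1/T_1
\end{equation}
is larger than $a$.

For a unit vector $v\ne-e_3$, let $\Gamma(v)$ be the shortest rotation
taking $e_3$ to $v$. The yaw $\psi_i\in S^1$ of drone $i$ relative to an
attitude $R_i^*$ is defined, when $R_ie_3\ne-R_i^*e_3$, by
\begin{equation}\label{eq:yaw}
R_i=R_i^*\,\Gamma(R_i^{*T}R_ie_3)\exp(\psi_i\hat e_3).
\end{equation}

\begin{definition}
The system is \emph{flat} at a given instant of a motion if it has an
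output, depending smoothly on the state and on finitely many derivatives
of the input, with two properties near that instant and that motion.
First, the state and the input are smooth functions of finitely many
derivatives of the output. Second, these functions turn every nearby
smooth curve into a motion having that curve as its output.
\end{definition}

Here nearness refers to finitely many derivatives. The \emph{$k$-jet} of
a curve is the list of its derivatives of orders $0,\dots,k$. A smooth
function is called \emph{tame} if it and each of its derivatives are
bounded. We use the following uniform form of the implicit function
theorem. If a scalar function $G(p,\theta)$ is tame,
$|\partial_\theta G(p,0)|$ is bounded away from zero, and
$\sup_p|G(p,0)|$ is small enough in terms of these bounds, then $G=0$ has
a unique small root $\theta(p)$, and this root is tame.

\section{Control Development}\label{sec:control}

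\subsection{Flat Output Construction}

Two cable forces impose exactly one restriction on the motion of the
load.

\begin{lemma}\label{le:force}
A smooth pose curve $(x,R)$ satisfies \eqref{eq:trans}--\eqref{eq:rot}
for some forces $F=(F_1,F_2)$ if and only if
\begin{equation}\label{eq:constraint}
e_1\cdot(J\dot\Omega+\Omega\times J\Omega)+md\,b_2\cdot(\ddot x+ge_3)=0 .
\end{equation}
In that case, each value of $\lambda$ determines a unique such $F$, which
depends smoothly on $\lambda$ and the $2$-jet of the pose. The components
of $F_i$ normal to $b$ and the sum $n_1+n_2$ do not depend on $\lambda$.
\end{lemma}

The proof is in Appendix \ref{ap:force}. Equation \eqref{eq:constraint}
is a second-order differential equation for the roll. The key step is a
change of variables that makes it algebraic. For $d>0$, define
\begin{equation}\label{eq:y}
y=x+Rc,\qquad c=\frac{J_{13}e_1-J_{11}e_3}{md},\qquad
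w=md(\ddot y+ge_3)+J_{12}\,b\times\ddot b .
\end{equation}
Describe the part of a vector $v$ normal to $b$ by the complex number
$[v]_R=b_2\cdot v+\ii\,b_3\cdot v$, and put
\begin{equation}\label{eq:WZ}
W=[w]_R,\qquad Z=[\dot b]_R,\qquad
\kappa=-J_{23}+\tfrac{\ii}{2}(J_{11}+J_{33}-J_{22}).
\end{equation}
Finally, define real numbers $\Phi$ and $\Delta$ by
\begin{equation}\label{eq:Phi}
\Phi+\ii\Delta=W+Q(Z),\qquad
Q(Z)=\re(\kappa Z^2)+2\ii\im(\kappa Z^2).
\end{equation}

\begin{lemma}\label{le:key}
For $d>0$, the left side of \eqref{eq:constraint} equals $\Phi$.
\end{lemma}

The proof is in Appendix \ref{ap:key}. Fix the $2$-jet of $(y,b)$. The
attitudes with first column $b$ are $R\exp(\theta\hat e_1)$, and this
rotation multiplies $W$ and $Z$ by $e^{-\ii\theta}$. The constraint
therefore becomes
\begin{equation}\label{eq:roll}
\Phi(\theta)=\re\big(We^{-\ii\theta}+\kappa Z^2e^{-2\ii\theta}\big)=0,
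\qquad\text{with}\quad \partial_\theta\Phi=\Delta .
\end{equation}
No derivative of the roll remains in this equation.

\begin{theorem}\label{th:flat}
Let $J$ be any positive definite inertia tensor.
\begin{enumerate}
\item[(i)] If $d>0$, the system is flat wherever $\Delta\ne0$, with flat
output $(y,b,\lambda,\psi_1,\psi_2)$. This includes every hover at which
$b$ is not vertical. If at least one cable is not parallel to $b$, the
spacing $s$ may replace $\lambda$, and the output then depends only on
the configuration.
\item[(ii)] Let $d>0$, and let a smooth curve $(y,b)$ satisfy
\begin{equation}\label{eq:suff}
|b\times w|>2|\kappa|\,|\dot b|^2
\end{equation}
on an interval. Exactly two smooth pose curves with this $(y,b)$ satisfy
\eqref{eq:constraint} there. One has $\Delta>0$ and the other has
$\Delta<0$.
\item[(iii)] If $d=0$, the system is flat at no hover, and no controller
makes a hover locally exponentially stable with respect to the initial
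error of the plant. The same holds for one drone with one cable, wherever
the hook is placed.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: Part (i).}
Take $R_i^*$ in \eqref{eq:yaw} to be the attitude at the given instant.
Since $\Delta\ne0$, equation \eqref{eq:roll} determines $R$ locally,
uniquely and smoothly from the $2$-jet of $(y,b)$. Then $x=y-Rc$. Lemma
\ref{le:force} gives $F$ from $\lambda$ and the $4$-jet, and hence
$T_i=|F_i|$, $q_i=F_i/T_i$ and $x_i$. Equation \eqref{eq:drone} gives
$u_i$ from the $6$-jet of $(y,b,\lambda)$. Finally $f_i=|u_i|$, the
attitude $R_i$ follows from \eqref{eq:yaw}, and $M_i$ follows from
\eqref{eq:att}. For any nearby output curve, these formulas satisfy
\eqref{eq:trans}--\eqref{eq:att} with $T_i,f_i>0$. This proves flatness.

At a hover, $Z=0$ and $W=mgd\,[e_3]_R$ is purely imaginary, so
$|\Delta|=mgd\,|b\times e_3|$. For the last claim, fix the pose curve, so
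that $n_2$ is a coordinate equivalent to $\lambda$. By \eqref{eq:s},
\[
\partial s/\partial n_2=\sum_il_i|b\times q_i|^2/T_i>0 .
\]
Thus $\lambda$ is locally a smooth function of $s$ and the $4$-jet of
$(y,b)$.

\textbf{Step 2: Part (ii).}
A multiple root of \eqref{eq:roll} would give
$|W|=|Q(Z)|\le2|\kappa||Z|^2$ in the frame of that root, contrary to
\eqref{eq:suff}. The same holds when $\kappa$ is multiplied by any number
in $[0,1]$. Hence the number of roots on the circle is the same as for
$\kappa=0$, namely two. They are simple, so their slopes $\Delta$ have
opposite signs, and each depends smoothly on time.

\textbf{Step 3: Part (iii).}
In both cases all hooks lie on a line through the center of mass, which
we take as the first body axis. By \eqref{eq:rot}, the function
$H=e_1\cdot J\Omega$ satisfies
\begin{equation}\label{eq:H}
|\dot H|\le C|\Omega|^2 .
\end{equation}
Suppose that there is a flat output at a hover. In coordinates centered
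at its hover value, $H$ is a smooth function $\mathcal H$ of its $k$-jet,
for some $k$. For any smooth curve $v$, the output $\varepsilon v$ gives
a motion with $\Omega=O(\varepsilon)$. The first-order term of
\eqref{eq:H} yields $D\mathcal H(0)(\dot v,\dots,v^{(k+1)})=0$, and so
$D\mathcal H(0)=0$. Now keep the hover inputs and change the initial
state only by setting $\Omega(0)=\varepsilon e_1$. The jet of the output
is $O(\varepsilon)$, so $H(0)=O(\varepsilon^2)$. This contradicts
$H(0)=\varepsilon J_{11}$.

If some controller achieved
$|\Omega(t)|\le C\varepsilon e^{-\gamma t}$ from these initial states,
with $C,\gamma>0$ independent of $\varepsilon$, integration of
\eqref{eq:H} would give the same contradiction.
\end{proof}

\begin{remark}
Consider a uniform box of width $L_2$ and height $L_3$, hooked on the
lengthwise center line of its top face. Then
$y=x-(L_2^2+L_3^2)b_3/(6L_3)$, and \eqref{eq:suff} reads
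$|b\times(\ddot y+ge_3)|>L_2^2|\dot b|^2/(3L_3)$. For $L_2=L_3=0.3$\,m,
constant $y$ and horizontal $b$, this allows turning rates of almost
$10$\,rad/s. The two branches in (ii) are the hanging box and the
inverted box.
\end{remark}

\subsection{Tracking Controller Design}

From now on $d>0$, and one of the choices
\eqref{eq:free}--\eqref{eq:out} is fixed.

\begin{definition}\label{de:ref}
A \emph{uniformly regular reference} is a motion on $[0,\infty)$, marked
by the superscript $r$, with $(n_1^r,n_2^r)\in\mathcal N$, such that
$\dot x^r,R^r,\lambda^r,R_i^r$ are tame and $|\Delta^r|,T_i^r,f_i^r$ are
bounded away from zero.
\end{definition}

Fix such a reference and take $R_i^*=R_i^r(t)$ in \eqref{eq:yaw}. The
first part of the design gives direct control of the fourth derivatives
of the cable forces.

\begin{lemma}\label{le:ext}
Give drone $i$ four controller states
$f_i,\dot f_i,\sigma_i,\dot\sigma_i$. On the set where $T_i>0$, $f_i>0$
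and $R_ie_3\ne-R_i^re_3$, a smooth feedback and a change of coordinates
turn the extended system into \eqref{eq:trans}--\eqref{eq:rot} together
with
\begin{equation}\label{eq:chain}
F^{(4)}=U,\qquad\ddot\psi_i=U_i ,
\end{equation}
where $U\in\RR^6$ and $U_i\in\RR$ are free inputs. The new coordinates
are $X$, the $3$-jet of $F$, and $\psi_i,\dot\psi_i$. They take all
values for which
\begin{equation}\label{eq:good}
F_i\ne0,\qquad u_i\notin(-\infty,0]\,u_i^r(t)\qquad(i=1,2),
\end{equation}
with $u_i$ computed from \eqref{eq:u}. Moreover,
$(X,F,\dot F,\ddot F)\mapsto u_i$ is a submersion where $F_1,F_2\ne0$.
\end{lemma}

The proof is in Appendix \ref{ap:ext}. The second part uses the roll to
produce a small corrective acceleration $\xi\in\RR^3$ of the point $y$.
Regard $\Phi$ as a function $\Phi(R,\ddot y,\dot b,\ddot b)$. By the
uniform implicit function theorem, there are $k>0$ and a tame function
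$\theta(t,\xi)$, defined for $|\xi|\le2k$, with $\theta(t,0)=0$ and
\begin{equation}\label{eq:theta}
\Phi(R_c,\ddot y^r+\xi,\dot b^r,\ddot b^r)=0,\qquad
R_c=R^r\exp(\theta\hat e_1).
\end{equation}
Let $\sat v=v/\sqrt{1+|v|^2}$. The correction is generated by a filter
with states $\eta,\dot\eta,\zeta,\dot\zeta\in\RR^3$:
\begin{equation}\label{eq:filter}
\begin{aligned}
\xi&=-k\sat\eta-k\sat\dot\eta,&\ddot\eta&=\xi+\zeta,\\
z&=y-y^r-\eta,&\qquad\ddot\zeta&=-4\dot\zeta-6\zeta+4\dot z+z .
\end{aligned}
\end{equation}
Note that $\theta,\dot\theta,\ddot\theta$ are functions of $t$ and the
filter state alone. Define the attitude error $E$ and its rate $\nu$ by
\begin{equation}\label{eq:E}
R=R^rE\exp(\theta\hat e_1),\qquad\dot E=E\hat\nu .
\end{equation}
With $K=\operatorname{diag}(1,2,3)$, put
$\Psi(E)=\frac12\operatorname{tr}(K(I-E))$ and
$\hat e_E=\frac12(KE-E^TK)$, so that $\dot\Psi=e_E\cdot\nu$. Introduce
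\begin{equation}\label{eq:delta}
\varrho=\ddot y-\ddot y^r-\xi,\qquad
\delta_R=\dot\nu+\nu+e_E,\qquad
\delta=(\delta_R,\ b_1\cdot\varrho,\ b_3\cdot\varrho,\
\lambda-\lambda^r)\in\RR^6 .
\end{equation}
The accelerations here are evaluated from
\eqref{eq:trans}--\eqref{eq:rot}, so $\delta$ is a function of $t$, $X$,
the filter state and $F$.

When the other arguments are fixed, $F\mapsto\delta$ is a diffeomorphism
from $\{F:(n_1,n_2)\in\mathcal N\}$ onto $\RR^6$. To see this, note that
$\dot\nu$ equals $\exp(\theta\hat e_1)\dot\Omega$ plus terms independent
of $F$. Hence prescribing $\delta$ amounts to prescribing $\dot\Omega$,
$b_1\cdot\ddot y$, $b_3\cdot\ddot y$ and $\lambda$. Since $d>0$, the
constraint $\Phi=0$ then fixes $b_2\cdot\ddot y$, and Lemma
\ref{le:force} gives a unique $F$, depending smoothly on these data.

For $1\le j\le4$, the derivative $\delta^{(j)}$ along the dynamics equals
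$(\partial\delta/\partial F)F^{(j)}$ plus a function $D_j$ of $t$, $X$,
the filter state and the $(j-1)$-jet of $F$. The control law is
\begin{equation}\label{eq:law}
U=-\Big(\frac{\partial\delta}{\partial F}\Big)^{-1}
\big(D_4+4\delta^{(3)}+6\ddot\delta+4\dot\delta+\delta\big),\qquad
U_i=-\dot\psi_i-\sin\psi_i .
\end{equation}
The complete controller has $20$ states.

\begin{remark}
The order of the factors in \eqref{eq:E} matters. It gives $b=R^rEe_1$,
so the motion of the hook line is unaffected by the roll command. Since
$\Phi$ contains no derivative of the roll, the possibly large signals
$\dot\theta$ and $\ddot\theta$ do not feed back into the position error.
\end{remark}

\subsection{Stability Analysis}

Let $\mathcal O$ be the open set of joint initial states of plant and
controller with $f_i>0$, $T_i>0$ and $(n_1,n_2)\in\mathcal N$. The
tracking errors in $\mathcal O$ may be arbitrarily large.

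\begin{theorem}\label{th:track}
Let $d>0$. Under the controller \eqref{eq:chain}--\eqref{eq:law}, a
uniformly regular reference is locally uniformly exponentially stable.
For all initial states in an open subset of $\mathcal O$ of full measure,
the solution exists on $[0,\infty)$ and satisfies
\[
T_i(t)>0,\qquad f_i(t)>0,\qquad(n_1(t),n_2(t))\in\mathcal N
\qquad\text{for all }t\ge0,
\]
and all plant states and inputs converge exponentially to those of the
reference. With the outward choice, also $|x_2(t)-x_1(t)|>a$ for all
$t\ge0$.
\end{theorem}

\begin{proof}
We first study the system \eqref{eq:trans}, \eqref{eq:rot},
\eqref{eq:chain}, \eqref{eq:filter}, \eqref{eq:law} without imposing
\eqref{eq:good}. It is smooth on that larger space. We then show that
almost every solution satisfies \eqref{eq:good} at all times.

\textbf{Step 1: The error system.}
At each $t$, the variables
\[
\err=(\delta,\dot\delta,\ddot\delta,\delta^{(3)},E,\nu,z,\dot z,
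\zeta,\dot\zeta,\eta,\dot\eta,\psi_1,\dot\psi_1,\psi_2,\dot\psi_2)
\]
are global coordinates. Indeed, given the filter state,
$(E,\nu,z,\dot z)$ is equivalent to $X$, and the $3$-jet of $\delta$ is
then equivalent to that of $F$. They range over the whole
$52$-dimensional manifold
$\mathcal E=\RR^{24}\times SO(3)\times\RR^{21}\times(S^1\times\RR)^2$.
Write $\err=0$ for the point where $E=I$ and the other entries vanish. It
corresponds to the reference. The closed loop is
\begin{align}
(d/dt+1)^4\delta&=0,\qquad\dot E=E\hat\nu,\qquad
\dot\nu=-\nu-e_E+\delta_R,\label{eq:c1}\\
\ddot z&=-\zeta+\varrho,\qquad
\ddot\zeta=-4\dot\zeta-6\zeta+4\dot z+z,\label{eq:c2}\\
\ddot\eta&=-k\sat\eta-k\sat\dot\eta+\zeta,\label{eq:c3}\\
\ddot\psi_i&=-\dot\psi_i-\sin\psi_i .\label{eq:c4}
\end{align}
Put $e_A=|E-I|+|\nu|+|\delta|$. We claim that
\begin{equation}\label{eq:rho}
|\varrho|\le Ce_A(1+e_A)\qquad\text{on }[0,\infty)\times\mathcal E .
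\end{equation}
The components of $\varrho$ along $b_1$ and $b_3$ are entries of
$\delta$. For the remaining one, use
$\Phi(R,\ddot y,\dot b,\ddot b)=0$, equation \eqref{eq:theta}, and the
fact that $\Phi$ is affine in $\ddot y$ with gradient $md\,b_2$. They
give
\[
md\,b_2\cdot\varrho=\Phi(R_c,\ddot y^r+\xi,\dot b^r,\ddot b^r)
-\Phi(R,\ddot y^r+\xi,\dot b,\ddot b).
\]
Here $\ddot y^r+\xi$ is bounded and $|R-R_c|=|E-I|$. From $b=R^rEe_1$ and
\eqref{eq:c1},
\[
|\dot b-\dot b^r|\le Ce_A,\qquad|\ddot b-\ddot b^r|\le Ce_A(1+e_A).
\]
Since $\Phi$ is quadratic in $\dot b$ and affine in $\ddot b$, the bound
\eqref{eq:rho} follows.

\textbf{Step 2: Convergence.}
System \eqref{eq:c1} is autonomous. Let $\boldsymbol\delta$ be the
$3$-jet of $\delta$, and choose a positive definite quadratic form $V_0$
in it with $\dot V_0=-|\boldsymbol\delta|^2$. The proper function
$V_1=V_0+\frac12|\nu|^2+\Psi(E)$ satisfies
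\[
\dot V_1=-|\boldsymbol\delta|^2-|\nu|^2+\nu\cdot\delta_R
\le-\tfrac12\big(|\boldsymbol\delta|^2+|\nu|^2\big).
\]
All solutions of \eqref{eq:c1} are therefore bounded. By \eqref{eq:rho},
$\varrho$ is bounded along each of them, so every solution of
\eqref{eq:c1}--\eqref{eq:c4} exists for all $t\ge0$.

By LaSalle's theorem, the solutions of \eqref{eq:c1} approach the set
where $\boldsymbol\delta=0$, $\nu=0$ and $e_E=0$. If $e_E=0$, then $KE$
is symmetric with square $K^2$. It commutes with $K^2$ and is therefore
diagonal. This leaves four equilibria. The Hessian of $\Psi$ at each has
as its eigenvalues the half-sums of pairs of diagonal entries of $KE$.
These are nonzero, and they are all positive only for $E=I$. Each such
eigenvalue $\ell$ contributes the roots of $p^2+p+\ell$ to the spectrum
of the linearization, and the other eigenvalues equal $-1$. Hence $E=I$
is a hyperbolic sink, and the other three equilibria are hyperbolic
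saddles, whose stable manifolds have measure zero. The same argument
applies to the damped pendulum \eqref{eq:c4}. For almost every initial
state, then, $\boldsymbol\delta$, $e_A$, $\varrho$, $\psi_i$ and
$\dot\psi_i$ tend to zero exponentially.

The linear system \eqref{eq:c2} has characteristic polynomial $(p+1)^4$
in each coordinate, so its state also decays exponentially. For
\eqref{eq:c3}, the function $V_2=\frac12|\dot\eta|^2+k\sqrt{1+|\eta|^2}$
satisfies
\[
\dot V_2=-k\,\dot\eta\cdot\sat\dot\eta+\dot\eta\cdot\zeta
\le\sqrt{2V_2}\,|\zeta| .
\]
Since $\zeta$ is integrable, $\eta$ and $\dot\eta$ are bounded, and the
equality then shows that $\dot\eta$ is square integrable. Both
$\ddot\eta$ and $\eta^{(3)}$ are bounded. Barbalat's lemma gives
$\dot\eta\to0$ and $\ddot\eta\to0$, and \eqref{eq:c3} gives $\eta\to0$.
Thus $\err\to0$.

Near $\err=0$, the system is a cascade of subsystems with Hurwitz
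linearizations. Its interconnections are linearly bounded, uniformly in
$t$, by \eqref{eq:rho}. Hence $\err=0$ is locally uniformly exponentially
stable, and the convergence is exponential.

\textbf{Step 3: Tensions and thrusts.}
Let $\mathcal S\subset[0,\infty)\times\mathcal E$ be the closed set on
which \eqref{eq:good} fails. It is contained in the union of the sets
\[
\{F_i=0\},\qquad\{F_1\ne0,\ F_2\ne0,\ u_i\times u_i^r(t)=0\}
\qquad(i=1,2).
\]
When nonempty, these are submanifolds of codimension three and two, the
latter by the submersion statement in Lemma \ref{le:ext}. The flow map
$(t,\err(0))\mapsto(t,\err(t))$ is a local diffeomorphism. The preimage
of $\mathcal S$ therefore lies in finitely many submanifolds of dimension
at most $51$, and its projection to $\mathcal E$ has measure zero. So
almost every solution never meets $\mathcal S$. By Lemma \ref{le:ext},
such a solution is a motion of \eqref{eq:trans}--\eqref{eq:att}. It stays
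in $\mathcal N$ by the construction of the coordinates, and with the
outward choice \eqref{eq:s} gives the separation.

Because $T_i^r$ and $f_i^r$ are bounded below and the reference is tame,
there is a neighborhood $\mathcal U$ of $0$ such that
$[0,\infty)\times\mathcal U$ misses $\mathcal S$. On it, the plant states
and inputs are Lipschitz functions of $\err$, uniformly in $t$. They
therefore converge exponentially. Finally, a convergent solution that
avoids $\mathcal S$ enters, in finite time, a neighborhood of $0$ from
which all solutions stay in $\mathcal U$ and converge. By continuous
dependence, the set of such initial states is open. The states of
$\mathcal O$ with $R_ie_3=-R_i^r(0)e_3$, which the coordinates omit, form
a closed null set.
\end{proof}

\begin{remark}
The proof uses no separation of time scales between an inner and an outer
loop. The controller is centralized, and the theorem gives no bound on
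the inputs that is uniform over initial states.
\end{remark}

\section{Full-Pose Transportation}\label{sec:pose}

By Lemma \ref{le:force}, a pose trajectory that violates
\eqref{eq:constraint} cannot be followed exactly. This section shows that
it can still be followed with any positive tolerance.

\subsection{Reference Construction}

The load is shaken along its hook line while that line is tilted back and
forth in phase. The shaking does not enter the roll equation, because
$[b]_R=0$. Its average, however, is a force normal to the mean hook line,
and this force can be chosen freely.

\begin{theorem}\label{th:pose}
Let $d>0$, and let $(x^0,R^0)$ be any smooth pose trajectory on
$[0,\infty)$ with $\dot x^0$ and $R^0$ tame.
\begin{enumerate}
\item[(i)] There is $C$ such that, for every small $\varepsilon>0$, some
uniformly regular reference with outward cables and $\Delta^r>0$
satisfies
\[
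\sup_{t\ge0}\big(|x^r-x^0|+|R^r-R^0|\big)\le C\varepsilon .
\]
Hence, with either choice of $\lambda$, the controller of Theorem
\ref{th:track} achieves
$\limsup_{t\to\infty}(|x-x^0|+|R-R^0|)\le C\varepsilon$ from almost every
initial state in $\mathcal O$.
\item[(ii)] If $(x^0,R^0)$ has $\Phi=0$ and $\Delta>0$ on a neighborhood
of a compact set $\mathcal K$ of times, the reference pose can be chosen
equal to it near $\mathcal K$. In particular, some uniformly regular
reference passes through any finitely many prescribed load states $X$ at
prescribed distinct times.
\end{enumerate}
\end{theorem}

\begin{proof}
The two parts are proved together, with $\mathcal K$ empty for (i). The
superscript $0$ marks the quantities \eqref{eq:y}--\eqref{eq:Phi}
computed from $(x^0,R^0)$. Choose a bounded open neighborhood
$\mathcal V$ of $\mathcal K$ and a tame function $\gamma(t)$, bounded
below by a positive constant, such that $\Phi^0=0$ and $\Delta^0=\gamma$
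on $\mathcal V$. Choose a tame function $\chi(t)$ equal to $0$ near
$\mathcal K$ and to $1$ outside $\mathcal V$. If $\mathcal K$ is empty,
take $\mathcal V$ empty and $\gamma=\chi=1$.

\textbf{Step 1: The tilt.}
For a large constant $L$, the equation
\begin{equation}\label{eq:mu}
\mu=L^{-1}\big(2(\Phi^0+\ii\Delta^0-\ii\gamma)+Q(\mu)\big)
\end{equation}
is a fixed point equation for a contraction of the closed unit disc,
uniformly in $t$. Its solution $\mu(t)\in\mathbb C$ is tame and vanishes
on $\mathcal V$, so $\chi\mu=\mu$. Put
\[
v=(0,-\im\mu,\re\mu),\qquad\beta=R^0(v\times e_1),
\qquad\text{so that }[\beta]_{R^0}=\mu .
\]

We work with functions of $(t,\tau,\varepsilon)$ that are $2\pi$-periodic
in $\tau$, and set $\tau=t/\varepsilon$ at the end. The time derivative
is then $\mathcal D=\partial_t+\varepsilon^{-1}\partial_\tau$. In this
proof, $O(\varepsilon^j)$ means $\varepsilon^j$ times a function that is
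tame in all three variables, up to $\varepsilon=0$. Let $\av{\cdot}$ be
the mean over $\tau$, and let $\mathcal I$ take a zero-mean function to
its zero-mean primitive in $\tau$. Both commute with $\partial_t$.

Define $\tilde R=R^0\exp(\varepsilon\sin\tau\,\hat v)$, $b=\tilde Re_1$
and $h=b\times\mathcal Db$. With $Z_*=Z^0+\mu\cos\tau$, Taylor's formula
gives
\begin{equation}\label{eq:exp}
\begin{aligned}
b&=b^0+\varepsilon\beta\sin\tau+O(\varepsilon^2),&\qquad
[\mathcal Db]_{\tilde R}&=Z_*+O(\varepsilon),\\
\av{b\sin\tau}&=\tfrac12\varepsilon\beta+O(\varepsilon^2),&
\av h&=b^0\times\dot b^0+O(\varepsilon).
\end{aligned}
\end{equation}
Since $Q$ is a homogeneous quadratic map over $\RR$, we also have
$\av{Q(Z_*)}=Q(Z^0)+\frac12Q(\mu)$.

\textbf{Step 2: The shaking.}
Let $P(t,\tau)$ be the vector normal to $b^0$ with
$[P]_{R^0}=\av{Q(Z_*)}-Q(Z_*)$. The function
\[
\varphi=\varepsilon P+L\chi\big(b\sin\tau-\av{b\sin\tau}\big)
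-J_{12}\,\varepsilon\mathcal D\big(h-\av h\big)
\]
is tame and has zero mean. Set
\[
y=y^0+\frac1{md}\big(\varepsilon\,\mathcal I^2\varphi
-2\varepsilon^2\,\mathcal I^3\partial_t\varphi\big).
\]
Expanding $\mathcal D^2$, the terms $\pm2\mathcal I\partial_t\varphi$
cancel, and
$md\,\mathcal D^2y=md\,\ddot y^0+\varphi/\varepsilon+O(\varepsilon)$.
Since $b\times\mathcal D^2b=\mathcal Dh$, equations \eqref{eq:y} and
\eqref{eq:exp} yield
\[
w=w^0+P-\tfrac12L\beta+\varepsilon^{-1}L\chi\,b\sin\tau+O(\varepsilon).
\]
The only large term is parallel to $b$, so it contributes exactly zero to
$W=[w]_{\tilde R}$. In the frame $\tilde R$, both $W$ and $Z$ are
therefore tame, and by \eqref{eq:mu},
\begin{equation}\label{eq:almost}
\Phi+\ii\Delta=W^0+Q(Z^0)+\tfrac12Q(\mu)-\tfrac12L\mu+O(\varepsilon)
=\ii\gamma+O(\varepsilon).
\end{equation}

\textbf{Step 3: An exact motion of the load.}
By \eqref{eq:almost} and the uniform implicit function theorem,
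\eqref{eq:roll} has a root $\theta_*=O(\varepsilon)$ for small
$\varepsilon$, and $\Delta\ge\gamma/2$ at this root. Put
$R^r=\tilde R\exp(\theta_*\hat e_1)$ and $x^r=y-R^rc$. By Lemma
\ref{le:key}, this pose satisfies \eqref{eq:constraint} exactly, and
\begin{equation}\label{eq:close}
x^r=x^0+O(\varepsilon),\qquad R^r=R^0+O(\varepsilon).
\end{equation}
Near $\mathcal K$ we have $v=0$ and $\varphi=0$, hence $\theta_*=0$, and
the pose is unchanged there.

\textbf{Step 4: The drones.}
Fix $\varepsilon$, use the outward choice, and take $\lambda$ constant.
With $N_1=n_1+n_2$,
\[
n_i=\tfrac12N_1+(-1)^i\sqrt{\tfrac14N_1^2+e^\lambda}.
\]
By Lemma \ref{le:force}, $N_1$ and the normal components of $F_i$ are
tame and independent of $\lambda$. As $\lambda\to\infty$, both
$e^{-\lambda/2}F_i$ and $q_i$ therefore tend to $(-1)^ib$, uniformly in
$t$ and with each time derivative. Thus $\ddot x_i$ stays bounded, and
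\eqref{eq:drone} gives $e^{-\lambda/2}u_i\to(-1)^ib$ uniformly. For large
$\lambda$, both $T_i$ and $f_i=|u_i|$ are bounded away from zero. Put
$o_i=u_i/f_i$, and solve
\begin{equation}\label{eq:transport}
\dot R_i^r=\widehat{o_i\times\dot o_i}\,R_i^r,\qquad R_i^r(0)e_3=o_i(0).
\end{equation}
Then $R_i^r$ is tame and $R_i^re_3=o_i$. The result is a uniformly
regular reference, for the free choice as well as the outward one.

It remains to treat the last sentence of (ii). Near each prescribed time,
take any attitude curve with the required $R$ and $\Omega$. Determine
$\ddot y$ from $W+Q(Z)=\ii$ and $b\cdot\ddot y=0$, and integrate it from
the required position and velocity. Join these pieces into a smooth,
eventually constant pose trajectory, and apply the first part of (ii).
\end{proof}

\subsection{Required Cable Tension}

A constant pose satisfies \eqref{eq:constraint} exactly when $b_2$ is
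horizontal. Every other constant pose has a price, and the preceding
construction attains it up to a constant factor.

\begin{theorem}\label{th:cost}
Let $d>0$, and let $(x^0,R^0)$ be a constant pose with
$b_2^0\cdot e_3\ne0$. Let $T_*(\varepsilon)$ be the infimum of
$\sup_{t\ge0}(T_1+T_2)$ over all motions with
$|x-x^0|+|R-R^0|\le\varepsilon$ on $[0,\infty)$. There are $C_1,C_2>0$,
depending on the pose and the parameters, such that for all small
$\varepsilon$,
\[
C_1/\varepsilon\le T_*(\varepsilon)\le C_2/\varepsilon .
\]
The upper bound is achieved by uniformly regular references with outward
cables.
\end{theorem}

\begin{proof}
\textbf{Step 1: The lower bound.}
Take such a motion with $\bar T=\sup(T_1+T_2)<\infty$. Since $x$ and
$\ddot x$ are bounded, so is $\dot x$. The angular momentum
$\Pi=RJ\Omega$ has a bounded derivative, and we show that it is bounded.
Write $R=\exp(\hat\phi)R^0$ with $|\phi|\le C\varepsilon$. Then
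$\dot\phi=A(t)\Pi$, where $A(t)$ is within $C\varepsilon$ of the positive
definite matrix $R^0J^{-1}R^{0T}$. For small $\varepsilon$, there are
consequently constants $c',C'>0$, independent of $t$, with
\[
\Pi(t)\cdot\big(\phi(t+1)-\phi(t)\big)\ge c'|\Pi(t)|^2-C'|\Pi(t)| .
\]
As $\phi$ is bounded, so is $\Pi$.

Let $o=x^0+d\,b_3^0$, a point of the desired hook line. The angular
momentum about this fixed line,
$H_0=b^0\cdot\big((x-o)\times m\dot x+\Pi\big)$, is bounded and satisfies
\[
\dot H_0=\sum_ib^0\cdot\big((p_i-o)\times F_i\big)
-mg\,b^0\cdot\big((x-o)\times e_3\big).
\]
The vectors $p_i-o$ and $x-o$ are within $C\varepsilon$ of $a_ib^0$ and
$-d\,b_3^0$. Hence
$|\dot H_0+mgd\,b_2^0\cdot e_3|\le C\varepsilon(1+\bar T)$, with $C$
independent of the motion. Averaging over a long time interval gives
$mgd\,|b_2^0\cdot e_3|\le C\varepsilon(1+\bar T)$.

\textbf{Step 2: The upper bound.}
For a constant target, Steps 1--3 of the proof of Theorem \ref{th:pose}
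give a pose curve of period $2\pi\varepsilon$. By \eqref{eq:close}, its
velocities are at most $C$ and its accelerations at most $C/\varepsilon$.
With the outward choice and $\lambda=0$, the formulas of Appendix
\ref{ap:force} give $0<T_i\le C/\varepsilon$. It remains to remove
possible zeros of $u_i$.

Perturb $(y,b,\lambda)$ to
\[
\Big(y+\pi_y,\ \frac{b+\pi_2b_2+\pi_3b_3}{|b+\pi_2b_2+\pi_3b_3|},\
\pi_\lambda\Big),
\]
where the six scalar perturbations are trigonometric polynomials of
degree at most three in $t/\varepsilon$. For small coefficients,
\eqref{eq:roll} gives a nearby periodic load motion with $\Delta>0$. At
each $t$, the coefficients are local coordinates for the $6$-jet of
$(y,b,\lambda)$, and $u_i(t)$ is a smooth function of that jet.

This function is a submersion. Indeed, vary $X$ at that time, add a
quadratic polynomial in time to $F$, and integrate
\eqref{eq:trans}--\eqref{eq:rot}. By Lemma \ref{le:ext}, $u_i(t)$ is a
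submersion of the parameters of this family, and it factors through the
$6$-jet.

By compactness of the period, for small coefficients the set $\{u_i=0\}$
has codimension three in the space of times and coefficients. Its
projection to the coefficients has measure zero. Choose coefficients
outside both projections, so small that the accuracy and tension bounds
are at most doubled. By periodicity, $T_i$, $f_i$ and $\Delta$ are
bounded away from zero, and \eqref{eq:transport} completes a uniformly
regular reference. Rescaling $\varepsilon$ by a constant finishes the
proof.
\end{proof}

\begin{remark}
Theorem \ref{th:pose} approximates the pose and not the velocity. Theorem
\ref{th:cost} concerns the tensions, and the thrusts may grow faster.
Ordinary transportation needs no oscillation, since Theorem
\ref{th:flat}(ii) applies to every sufficiently slow curve $(y,b)$ whose
hook line stays away from the vertical.
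\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a rigid load on two ideal cables, flatness at a hover with a
non-vertical hook line is equivalent to one geometric condition: the
center of mass must be off that line. Under this condition, the roll is
determined algebraically by the motion of one load point and of the hook
line. This fact gives almost global exponential tracking of uniformly
regular references with positive tensions and thrusts. It also gives
tracking of arbitrary smooth pose trajectories with bounded derivatives
to any accuracy, and the sharp order of the tension needed to hold a
non-equilibrium pose. The results are theoretical and rely on an exact
model. Unknown inertial parameters, input limits, decentralized
implementation and flight tests remain to be addressed.

\appendix

\section{Proof of Lemma \ref{le:force}}\label{ap:force}

Put $G_i=R^TF_i$, $N=mR^T(\ddot x+ge_3)$ and
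$S=J\dot\Omega+\Omega\times J\Omega$. Since $r_2=r_1+ae_1$, equations
\eqref{eq:trans}--\eqref{eq:rot} are equivalent to
\[
G_1+G_2=N,\qquad a\,e_1\times G_2=S-r_1\times N .
\]
The second equation is solvable if and only if its right side is normal
to $e_1$. As $e_1\cdot(r_1\times N)=-d\,e_2\cdot N$, this condition is
\eqref{eq:constraint}. The solutions are then
\[
G_2=n_2e_1+a^{-1}(S-r_1\times N)\times e_1,\qquad G_1=N-G_2,
\]
with $n_2$ arbitrary and $n_1+n_2=e_1\cdot N$. This sum and $\lambda$
determine $(n_1,n_2)\in\mathcal N$ uniquely and smoothly. \qed

\section{Proof of Lemma \ref{le:key}}\label{ap:key}

Direct expansion gives
\begin{align}
e_1\cdot(J\dot\Omega+\Omega\times J\Omega)
={}&J_{11}\dot\Omega_1+J_{12}(\dot\Omega_2-\Omega_1\Omega_3)
+J_{13}(\dot\Omega_3+\Omega_1\Omega_2)\nonumber\\
&+(J_{33}-J_{22})\Omega_2\Omega_3+J_{23}(\Omega_2^2-\Omega_3^2).
\label{eq:B1}
\end{align}
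From $R^T\ddot b_j=\dot\Omega\times e_j+\Omega\times(\Omega\times e_j)$,
\[
b_2\cdot\ddot b_1=\dot\Omega_3+\Omega_1\Omega_2,\qquad
b_3\cdot\ddot b_1=-\dot\Omega_2+\Omega_1\Omega_3,\qquad
b_2\cdot\ddot b_3=-\dot\Omega_1+\Omega_2\Omega_3 .
\]
By \eqref{eq:y}, $md\,x=md\,y-J_{13}b_1+J_{11}b_3$, and so
\begin{equation}\label{eq:B2}
md\,b_2\cdot\ddot x=md\,b_2\cdot\ddot y
-J_{13}(\dot\Omega_3+\Omega_1\Omega_2)
+J_{11}(-\dot\Omega_1+\Omega_2\Omega_3).
\end{equation}
Adding \eqref{eq:B1} and \eqref{eq:B2} shows that the left side of
\eqref{eq:constraint} is
\[
md\,b_2\cdot(\ddot y+ge_3)-J_{12}\,b_3\cdot\ddot b
+(J_{11}+J_{33}-J_{22})\Omega_2\Omega_3+J_{23}(\Omega_2^2-\Omega_3^2).
\]
Since $b_2\cdot(b\times\ddot b)=-b_3\cdot\ddot b$, the first two terms
sum to $\re W$. Since $\dot b=\Omega_3b_2-\Omega_2b_3$, we have
$Z^2=\Omega_3^2-\Omega_2^2-2\ii\Omega_2\Omega_3$, and the last two terms
sum to $\re(\kappa Z^2)$. \qed

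\section{Proof of Lemma \ref{le:ext}}\label{ap:ext}

By \eqref{eq:yaw}, at each $t$ the map $(f_i,R_i)\mapsto(u_i,\psi_i)$ is
a diffeomorphism from $\{f_i>0,\ R_ie_3\ne-R_i^re_3\}$ onto
$\big(\RR^3\setminus(-\infty,0]u_i^r\big)\times S^1$. The pair
$(f_i,R_i)$ is a fully actuated second-order system with inputs
$(\ddot f_i,M_i)$. We may therefore use
$(u_i,\dot u_i,\psi_i,\dot\psi_i)$ as its state and
$(\ddot u_i,\ddot\psi_i)$ as its inputs.

Write $u$, $T$, $q$ and $\sigma$ for the pairs over $i=1,2$. For fixed
$(X,q,\dot q)$, equation \eqref{eq:u} is an affine bijection between
$u\in\RR^6$ and the pairs $(T,\ddot q)$ with
$q_i\cdot\ddot q_i=-|\dot q_i|^2$. Indeed, \eqref{eq:T} determines $T$,
and \eqref{eq:u} then determines $\ddot q$. The polar decomposition
$F_i=T_iq_i$ identifies the jets of $(T_i,q_i)$ having $T_i>0$ with the
jets of $F_i$ having $F_i\ne0$. Together these facts prove the submersion
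statement.

Differentiate \eqref{eq:u} once and twice along
\eqref{eq:trans}--\eqref{eq:rot}. The highest derivatives enter with the
same linear part as before. With all lower derivatives fixed, this gives
affine bijections
\[
\dot u\longleftrightarrow(\dot T,q^{(3)}),\qquad
\ddot u\longleftrightarrow(\ddot T,q^{(4)}),
\]
where the components of $q_i^{(3)}$ and $q_i^{(4)}$ along $q_i$ are fixed
by $|q_i|=1$. Choose $\ddot u$ so that $\ddot T=\sigma$, leaving the
component of each $q_i^{(4)}$ normal to $q_i$ free. Then
$(X,q,\dot q,u,\dot u,\sigma,\dot\sigma)$ corresponds diffeomorphically
to $X$ and the $3$-jets of $T$ and $q$. For $T_i>0$, it therefore
corresponds to $X$ and the $3$-jet of $F$. The only restrictions on these
coordinates are those in \eqref{eq:good}. Finally,
\[
F_i^{(4)}=\ddot\sigma_i\,q_i+T_i\,q_i^{(4)}
+(\text{a function of the $3$-jets}).
\]
Since $T_i>0$, the input $\ddot\sigma_i$ and the normal component of
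$q_i^{(4)}$ assign any value to $F_i^{(4)}$, uniquely and smoothly. \qed

\end{document}
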